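\documentclass[12pt]{amsart}
\usepackage{hyperref}
\usepackage{amsthm, amsmath, amssymb, mathtools, braket}
\usepackage[top=35truemm, bottom=35truemm, left=30truemm, right=30truemm]{geometry}

\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\CQ}{\mathrm{CQ}}
\newcommand{\EC}{\mathrm{EC}}
\newcommand{\SH}{\mathrm{SH}}
\newcommand{\BL}{\mathrm{BL}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

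\title[Privacy cost of sharing a quantum report]{Privacy cost of sharing a quantum report among many analysts under local differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\epsilon>0$. A classical-quantum $\epsilon$-differentially private (CQ $\epsilon$-DP) mechanism is a tuple of density matrices with $\rho_i\le e^\epsilon\rho_j$ for all $i,j$. A classical report can be handed to any number of colluding analysts at no cost in privacy. We ask what it costs to hand the same quantum report to $m$ analysts. Denote by $\beta_m(\epsilon)$ the infimum of all $\epsilon'$ such that every CQ $\epsilon$-DP tuple, of any length and dimension, is the common marginal of an $m$-partite CQ $\epsilon'$-DP tuple. The tuples that can be shared for free for all $m$ are exactly Yoshida's essentially classical ones. In this paper, we show that $\beta_2(\epsilon)=2\epsilon$, and we determine $\beta_m(\epsilon)$ up to a factor $1+o(1)$ as $m\to\infty$, uniformly in $\epsilon$. The cost is asymptotic to $\sqrt{\pi m}\,\epsilon$ if $\epsilon\sqrt m\to0$, and follows an explicit curve if $\epsilon\sqrt m$ is fixed. For fixed $\epsilon$, the cost per analyst tends to the supremum of the Holevo information over all CQ $\epsilon$-DP tuples. For tuples that lie between a matrix $\tau$ and $e^\epsilon\tau$, we find the exact cost for all $m$ and $\epsilon$.
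\end{abstract}

\maketitle

\section{Introduction}\label{intro}
In local privacy, a data provider randomizes her data and releases only the resulting report.
Several analysts may want that report, and the provider cannot prevent them from pooling what they receive.
If the report is classical, this causes no difficulty.
She randomizes once and sends everybody the same outcome, so that all analysts together learn no more than one of them.

Quantum reports can be more useful than classical ones at the same privacy level \cite{Y20,NPLB,Y26}, but they cannot be copied.
Since the provider knows her data, she can prepare a fresh report for each of $m$ analysts.
This multiplies the privacy parameter by $m$.
She may also prepare any correlated or entangled state that gives each analyst the correct report.
In this paper, we determine how much this freedom helps.

\vskip1ex
\textbf{Classical and quantum mechanisms.}---%
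We begin with the objects of \cite{Y20}.
An inequality between vectors is entrywise, and an inequality between Hermitian matrices refers to the positive semi-definite order.
All spaces are finite-dimensional, and all logarithms are natural.

\begin{definition}[\cite{DJW,YH,Y20}]\label{DP}
	Let $\epsilon>0$ and $n\ge2$.
	Probability vectors $(p_i)_{i=1}^n$ are $\epsilon$-DP if $p_i\le e^\epsilon p_j$ for all $i,j$.
	Density matrices $(\rho_i)_{i=1}^n$ are CQ $\epsilon$-DP if $\rho_i\le e^\epsilon\rho_j$ for all $i,j$,
	and $\CQ_n(\epsilon)$ is the set of all such tuples in all dimensions.
	Its subset $\EC_n(\epsilon)$ of essentially classical elements consists of the tuples
	$(\sum_k p_i(k)\sigma_k)_{i=1}^n$, where $(p_i)_{i=1}^n$ is $\epsilon$-DP and the $\sigma_k$ are density matrices.
\end{definition}

The state $\rho_i$ is the report of a provider whose data is $i$.
The above form of $\EC_n(\epsilon)$ is \cite[Proposition~1.9]{Y20}.
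It is known that $\EC_n(\epsilon)=\CQ_n(\epsilon)$ if and only if $n=2$ \cite{YH,Y20}.

\vskip1ex
\textbf{Shareable elements.}---%
For a matrix $\omega$ on $(\mathbb{C}^d)^{\otimes m}$, denote by $\omega^{(k)}$ its partial trace over all factors except the $k$th.
Throughout, $m\ge2$ is the number of analysts.

\begin{definition}[Shareable element]\label{SH}
	Denote by $\SH_{n,m}(\epsilon)$ the set of all tuples $(\rho_i)_{i=1}^n$ of density matrices, on any $\mathbb{C}^d$,
	for which there exists a CQ $\epsilon$-DP tuple $(\omega_i)_{i=1}^n$ on $(\mathbb{C}^d)^{\otimes m}$ with
	$\omega_i^{(k)}=\rho_i$ for all $i$ and $k$.
\end{definition}

Thus each analyst receives exactly $\rho_i$, and privacy holds against joint measurements by all analysts.
This notion gives an operational meaning to the set $\EC_n(\epsilon)$.

\begin{proposition}\label{free}
	For all $\epsilon>0$ and $n\ge2$, $\EC_n(\epsilon)=\bigcap_{m\ge2}\SH_{n,m}(\epsilon)$.
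\end{proposition}

Proposition~\ref{free} is an instance of the de Finetti principle \cite{CD,NOP,AMP}; a short proof is in the Appendix.
It says that every mechanism outside $\EC_n(\epsilon)$ must pay something for being shared widely.
Our question is how much.

\begin{definition}[Cost of sharing]\label{cost}
	For $\epsilon>0$ and $m\ge2$, define
	\[
	\beta_m(\epsilon)=\inf\{\epsilon'>0 : \CQ_n(\epsilon)\subset\SH_{n,m}(\epsilon')\text{ for all }n\ge2\}.
	\]
\end{definition}

Partial traces and the choice $\omega_i=\rho_i^{\otimes m}$ show that $\epsilon\le\beta_m(\epsilon)\le m\epsilon$.
The classical counterpart of $\beta_m(\epsilon)$ equals $\epsilon$.

\vskip1ex
\textbf{Main results.}---%
For two analysts, correlations and entanglement do not help at all in the worst case.
This remains true for mechanisms that look classical on every small set of inputs.

\begin{theorem}\label{two}
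	For all $\epsilon>0$, $\beta_2(\epsilon)=2\epsilon$.
	Moreover, for all $0<\epsilon'<2\epsilon$ and $r\ge2$,
	there exist $N\ge r$ and an element of $\CQ_N(\epsilon)\setminus\SH_{N,2}(\epsilon')$
	all of whose subtuples of length $r$ lie in $\EC_r(\epsilon)$.
\end{theorem}

For many analysts they do help.
Let $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$, and let $\avg$ denote an arithmetic mean.
Define
\begin{equation}
	\chi(\epsilon)=\sup_{n\ge2}\ \sup_{(\rho_i)_{i=1}^n\in\CQ_n(\epsilon)}\avg_i D\bigl(\rho_i\bigm\|\avg_j\rho_j\bigr).
	\label{chi}
\end{equation}
This is the optimal Holevo information under CQ $\epsilon$-DP.
Non-uniform priors give the same supremum, because states may be repeated.
Let $Z$ be a standard normal variable, write $x_+=\max\{x,0\}$, and define
\[
\Psi(t)=\log\frac{\E(t-Z)_+}{\E(Z-t)_+}\quad(t>0).
\]

\begin{theorem}\label{many}
	For all $\epsilon>0$ and $m\ge2$, $\beta_m(\epsilon)\ge m\chi(\epsilon)$. Moreover,
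	\[
	\lim_{m\to\infty}\ \sup_{\epsilon>0}\ \biggl|\frac{\beta_m(\epsilon)}{\Psi\bigl(\sqrt{2m\chi(\epsilon)}\bigr)}-1\biggr|=0.
	\]
\end{theorem}

Write $a\sim b$ if $a/b\to1$. Lemma~\ref{asymp}, which is proved in Section~\ref{lower}, shows that
\begin{itemize}
	\item $\Psi(t)\sim\sqrt{2\pi}\,t$ as $t\to0$, and $\Psi(t)\sim t^2/2$ as $t\to\infty$;
	\item $\chi(\epsilon)\sim\epsilon^2/4$ as $\epsilon\to0$, and $\chi(\epsilon)\sim\epsilon$ as $\epsilon\to\infty$.
\end{itemize}
Hence Theorem~\ref{many} contains the following three regimes.

\begin{corollary}\label{regimes}
	As $m\to\infty$, the following facts hold.
	\begin{enumerate}
		\item If $\epsilon\sqrt m\to0$, then $\beta_m(\epsilon)\sim\sqrt{\pi m}\,\epsilon$.
		\item For every $\mu>0$, $\beta_m(\mu/\sqrt m)\to\Psi(\mu/\sqrt2)$.
		\item For every $\epsilon>0$, $\beta_m(\epsilon)/m\to\chi(\epsilon)$.
	\end{enumerate}
\end{corollary}

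Let us compare these results with earlier work.
To our knowledge, the cost of sharing a quantum report has not been studied.
The closest result is \cite[Theorem~1.6]{Y20}: $\CQ_n(\epsilon)\subset\EC_n(\epsilon')$ if $e^{\epsilon'}-1=(n-1)(e^\epsilon-1)$.
By Proposition~\ref{free}, it bounds the cost for fixed $n$, but the bound diverges with $n$.
Yoshida \cite[Corollary~3.2]{Y26} showed that the inner supremum in \eqref{chi} is $(n-1)\epsilon^2/(4n)+o(\epsilon^2)$ for fixed $n$.
The no-broadcasting theorem \cite{BCFJS} concerns a device that does not know $i$, whereas our provider knows $i$ and is restricted only by privacy.
Quantum composition theorems such as \cite{AN} analyze given joint releases, whereas we optimize the joint release.
In the classical setting, multiple releases to colluding analysts are studied in \cite{ARNP}.
Bun, Nelson and Stemmer \cite{BNS} showed that an approximation of $m$ randomized responses satisfies pure DP with a parameter of order $\sqrt m\,\epsilon$.
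Our upper bounds use their idea of suppressing atypical outcomes, and also threshold densities as in \cite{BDFKR,AFT}.
What is needed in addition is to keep the marginals exact, to handle non-commuting states in unbounded dimension, and to reach the sharp constants.
Our lower bounds apply to copies of a single report, which are free classically.

\vskip1ex
\textbf{Supplement on tuples with a blanket.}---%
Denote by $\BL_n(\epsilon)$ the set of all tuples of density matrices such that $\tau\le\rho_i\le e^\epsilon\tau$ for some $\tau\ge0$ and all $i$.
Borrowing a term from \cite{BBGN}, we call $\tau$ a blanket.
The choice $\tau=\sum_k\min_ip_i(k)\,\sigma_k$ shows that $\EC_n(\epsilon)\subset\BL_n(\epsilon)$, and clearly $\BL_n(\epsilon)\subset\CQ_n(\epsilon)$.
For example, depolarizing arbitrary states produces a tuple with a blanket proportional to the identity.
Define $\beta_m^\BL(\epsilon)\le\beta_m(\epsilon)$ by replacing $\CQ_n(\epsilon)$ with $\BL_n(\epsilon)$ in Definition~\ref{cost}.
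This cost can be computed exactly.

\begin{theorem}\label{blanket}
	For all $\epsilon>0$ and $m\ge2$,
	\[
	\beta_m^\BL(\epsilon)=\sup_{0<p<1}\log R(p),\quad
	R(p)\coloneqq\frac{\E(t_p-S_p)_+}{\E(S_p-t_p)_+},\quad
	t_p\coloneqq\frac{mpe^\epsilon}{1-p+pe^\epsilon},
	\]
	where $S_p$ is a binomial variable with parameters $m$ and $p$.
\end{theorem}

\section{Another main result}\label{result}

All our lower bounds come from one reduction, which is stated here and proved in Section~\ref{proof0}.
It compares $m$ copies of one report with $m$ reports on independent data.
From now on, we write $q=e^\epsilon$, $q'=e^{\epsilon'}$, $[n]=\{1,\ldots,n\}$ and $\bx=(x_1,\ldots,x_m)$.

\begin{definition}[Coupling]\label{coupling}
	An $(m,\epsilon')$-coupling of density matrices $(\rho_x)_{x=1}^n$ on $\mathbb{C}^d$
	is a family $(\Omega_\bx)_{\bx\in[n]^m}$ of positive semi-definite matrices on $(\mathbb{C}^d)^{\otimes m}$ such that
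	\[
	\Omega_\bx\le q'\Omega_\by\quad\text{and}\quad \avg_{\bx:\,x_k=x}\Omega_\bx^{(k)}=\rho_x
	\]
	for all $\bx,\by\in[n]^m$, $k\in[m]$ and $x\in[n]$.
\end{definition}

A coupling describes a joint report on $m$ data $x_1,\ldots,x_m$ that protects the whole vector $\bx$.
The marginals and the normalization are required only on average; in particular, $\avg_\bx\Tr\Omega_\bx=1$.

\begin{theorem}\label{reduction}
	Suppose that $(\rho_x)_{x=1}^n\in\CQ_n(\epsilon)$ has no $(m,\epsilon')$-coupling, and let $r\ge2$.
	Then $\CQ_N(\epsilon)\setminus\SH_{N,m}(\epsilon')$ is non-empty for some $N\ge r$.
	If all $\rho_x$ are diagonal, then this set contains an element of $\BL_N(\epsilon)$
	all of whose subtuples of length $r$ lie in $\EC_r(\epsilon)$.
\end{theorem}

\begin{corollary}\label{cor-reduction}
	If $\epsilon'>\beta_m(\epsilon)$, then every CQ $\epsilon$-DP tuple has an $(m,\epsilon')$-coupling.
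\end{corollary}

The idea is as follows.
Suppose that a provider with data $j\in[N]$ publishes a random table $(x(1),\ldots,x(N))$ together with the state $\rho_{x(j)}$.
A classical table can be reused for all analysts.
We replace it with a quantum system in which any $r$ entries can be read jointly, which is enough for privacy.
However, in \emph{every} state of $m$ such systems, the $m$ readings of a randomly chosen entry are nearly independent.
Hence the provider is forced to report on $m$ unrelated values.

\section{Proofs of Theorems~$\ref{two}$ and $\ref{blanket}$}\label{proof1}

In this section, we assume Theorem~\ref{reduction}.
For $0<p<1$, put $c_p=1/(1-p+pq)$, so that $t_p=mc_ppq$ and $mp<t_p<m$.
Let $z=(z_1,\ldots,z_m)$ consist of independent bits with mean $p$, and put $S=\sum_kz_k$.

\begin{proof}[Proof of Theorem~$\ref{blanket}$]
	First, let $\tau\le\rho_i\le q\tau$ for all $i$.
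	If $\Tr\tau$ is $1$ or $1/q$, then all $\rho_i$ coincide and there is nothing to prove.
	Otherwise $\Tr\tau=c_p$ for some $0<p<1$.
	The positive semi-definite matrices
	\[
	\tau_{i,0}=\frac{q\tau-\rho_i}{c_p(q-1)},\quad \tau_{i,1}=\frac{\rho_i-\tau}{c_p(q-1)}
	\]
	have traces $1-p$ and $p$, respectively.
	Their sum is $\sigma\coloneqq\tau/c_p$, and $\rho_i=c_p(\tau_{i,0}+q\tau_{i,1})$.
	Note that $R(p)>1$, since $t_p>\E S$.
	Let $g(z)=a$ if $S\le t_p$ and $g(z)=aR(p)$ otherwise, where $a$ is chosen so that $\E g=1$.
	Then $\E[(S-t_p)g]=0$. By symmetry $\E[z_kg]=c_ppq$, and thus
	\[
	\E[g\mid z_k=1]=c_pq,\quad \E[g\mid z_k=0]=c_p.
	\]
	Therefore, all marginals of $\omega_i=\sum_zg(z)\,\tau_{i,z_1}\otimes\cdots\otimes\tau_{i,z_m}$ equal $\rho_i$.
	Since $a\sigma^{\otimes m}\le\omega_i\le aR(p)\sigma^{\otimes m}$, the tuple lies in $\SH_{n,m}(\log R(p))$.
	\par
	Next, let $0<\epsilon'<\sup_p\log R(p)$.
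	Since $R$ is continuous, $q'<R(p)$ for some rational $p=l/n$.
	For $x,y\in[n]$, let $z(x,y)=1$ if $y-x\in\{1,\ldots,l\}$ modulo $n$, and $z(x,y)=0$ otherwise.
	The diagonal states
	\begin{equation}
		\rho_x=\frac{c_p}{n}\sum_{y=1}^nq^{z(x,y)}\ketbra{y}{y}\quad(x\in[n])
		\label{cyclic}
	\end{equation}
	are CQ $\epsilon$-DP. Suppose that they have an $(m,\epsilon')$-coupling.
	Take $\bx,\by\in[n]^m$ independent and uniform, put $z_k=z(x_k,y_k)$, and define
	\[
	g(z)=n^m\,\E\bigl[\bra{\by}\Omega_\bx\ket{\by}\bigm| z\bigr].
	\]
	The $z_k$ are independent bits with mean $p$, and $z$ is independent of $\by$.
	Hence $\max g\le q'\min g$.
	The marginal condition gives $\E g=1$ and $\E[z_kg]=c_ppq$.
	Thus $\min g>0$ and $\E[(S-t_p)g]=0$, which implies
	\[
	(\min g)\,\E(t_p-S)_+\le\E[(t_p-S)_+g]=\E[(S-t_p)_+g]\le(\max g)\,\E(S-t_p)_+.
	\]
	This contradicts $q'<R(p)$.
	So \eqref{cyclic} has no $(m,\epsilon')$-coupling, and Theorem~\ref{reduction} yields $\beta_m^\BL(\epsilon)\ge\epsilon'$.
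\end{proof}

\begin{proof}[Proof of Theorem~$\ref{two}$]
	For $m=2$ and $p=1/(q+1)$, we have $t_p=1$ and $R(p)=(1-p)^2/p^2=q^2$.
	By the preceding proof, for every $0<\epsilon'<2\epsilon$ some diagonal CQ $\epsilon$-DP tuple has no $(2,\epsilon')$-coupling.
	The assertions follow from Theorem~\ref{reduction} and $\beta_2(\epsilon)\le2\epsilon$.
\end{proof}

\section{Proof of Theorem~$\ref{many}$: upper bounds}\label{upper}

Denote by $\|\cdot\|$ the operator norm and by $\|\cdot\|_2$ the Hilbert--Schmidt norm.
Write $\re A=(A+A^*)/2$ and $\im A=(A-A^*)/(2\mathrm{i})$.
The members of a CQ $\epsilon$-DP tuple have a common support, so in this section we take them to have full rank.

Fix a density matrix $\sigma$ of full rank.
Define the unital positive linear maps $\cE_k$ by
\[
\cE_k(A_1\otimes\cdots\otimes A_m)=A_k\prod_{j\ne k}\Tr\sigma A_j.
\]
We call a Hermitian matrix $G$ on $(\mathbb{C}^d)^{\otimes m}$ a \textit{lift} of $H$ if $\cE_k(G)=H$ for all $k$.
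For a density matrix $\rho$, put $H_\rho=\sigma^{-1/2}\rho\sigma^{-1/2}$.
If $G_i$ is a lift of $H_{\rho_i}$, then all marginals of $(\sigma^{1/2})^{\otimes m}G_i(\sigma^{1/2})^{\otimes m}$ equal $\rho_i$.
Hence, for $0<a<b$,
\begin{equation}
	aI\le G_i\le bI\ \text{ for all }i\quad\Longrightarrow\quad(\rho_i)_{i=1}^n\in\SH_{n,m}(\log(b/a)).
	\label{criterion}
\end{equation}

The first lemma turns approximate lifts into exact ones. Its proof uses a Riesz product.

\begin{lemma}\label{correct}
	For every $c\in\mathbb{R}$, every Hermitian matrix $\Delta$ has a lift of norm at most $|c|+5\sqrt m\,\|\Delta-cI\|$.
\end{lemma}
\begin{proof}
	We may assume that $w=\|\Delta-cI\|>0$.
	Put $c'=\Tr\sigma\Delta$ and $A=(\Delta-c'I)/(2w\sqrt m)$.
	Then $|c'-c|\le w$, $\|A\|\le1/\sqrt m$ and $\Tr\sigma A=0$.
	Thus
	\[
	c'I+2w\sqrt m\,\im\bigl((I+\mathrm{i}A)^{\otimes m}\bigr)
	\]
	is a lift of $\Delta$. Its norm is at most $|c|+w+2w\sqrt m(1+1/m)^{m/2}\le|c|+5w\sqrt m$.
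\end{proof}

We begin with small $\epsilon$. Here the choice of $\sigma$ determines the constant.

\begin{lemma}\label{center}
	Put $v(\epsilon)=q(q-1)^2/2$. For every $(\rho_i)_{i=1}^n\in\CQ_n(\epsilon)$, there exists $\sigma$ such that
	$q^{-1}I\le H_{\rho_i}\le qI$ and $\Tr\sigma(H_{\rho_i}-I)^2\le v(\epsilon)$ for all $i$.
\end{lemma}
\begin{proof}
	For any states with $q^{-1}\sigma\le\rho\le q\sigma$, the inequality $(qI-H_\rho)(H_\rho-q^{-1}I)\ge0$ gives
	\begin{equation}
		\Tr(\rho-\sigma)^2\sigma^{-1}=\Tr\sigma(H_\rho-I)^2\le(q-1)^2/q.
		\label{RLD}
	\end{equation}
	Consider the Euclidean norm $|X|=(\Tr X^2\rho_1^{-1})^{1/2}$ on Hermitian matrices.
	By $\rho_1^{-1}\le q\rho_j^{-1}$ and \eqref{RLD}, we have $|\rho_i-\rho_j|\le q-1$.
	Jung's theorem \cite{Jung} says that a finite set of diameter $\delta$ in a Euclidean space lies within distance $\delta/\sqrt2$ of some point of its convex hull.
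	Let $\sigma$ be such a point for $\{\rho_1,\ldots,\rho_n\}$.
	Then $q^{-1}\sigma\le\rho_i\le q\sigma$ for all $i$.
	In particular $\sigma^{-1}\le q\rho_1^{-1}$, so $\Tr(\rho_i-\sigma)^2\sigma^{-1}\le q|\rho_i-\sigma|^2\le v(\epsilon)$.
\end{proof}

Let $\phi$ and $\Phi$ be the density and the distribution function of $Z$. Then
\begin{equation}
	\Psi(t)=\log\Bigl(1+\frac{t}{\psi(t)}\Bigr),\quad\psi(t)\coloneqq\E(Z-t)_+=\phi(t)-t\Phi(-t).
	\label{Psi}
\end{equation}
Thus $\Psi$ is continuous and increasing. Since $\psi(0)=1/\sqrt{2\pi}$ and $\psi(t)\sim\phi(t)/t^2$ as $t\to\infty$,
\begin{equation}
	\Psi(t)\sim\sqrt{2\pi}\,t\quad(t\to0),\qquad\Psi(t)\sim t^2/2\quad(t\to\infty).
	\label{Psi2}
\end{equation}

\begin{lemma}\label{small}
	Let $m\to\infty$ along some sequence.
	Let $v=v_m>0$ tend to $0$, and suppose that $t=\sqrt{mv}$ converges in $[0,\infty]$.
	For every $\eta>0$ and all large $m$, there exist $0<a<b$ with $\log(b/a)\le(1+\eta)\Psi(t)$ and the following property.
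	In any dimension, if
	\[
	\Tr\sigma(H_\rho-I)^2\le v\quad\text{and}\quad\|H_\rho-I\|\le2\sqrt v,
	\]
	then $H_\rho$ has a lift $G$ with $aI\le G\le bI$.
\end{lemma}
\begin{proof}
	We pass to a classical problem by the reverse test of \cite{Matsumoto}.
	Let $H_\rho=\sum_xxP_x$ be the spectral decomposition.
	Let $h_1,\ldots,h_m$ be independent variables that take the value $x$ with probability $\Tr\sigma P_x$.
	They have mean $1$ and variance at most $v$, and $|h_k-1|\le2\sqrt v$.
	A symmetric real function $g(h_1,\ldots,h_m)$ defines the matrix $G_g=\sum g(x_1,\ldots,x_m)P_{x_1}\otimes\cdots\otimes P_{x_m}$, and
	\[
	\cE_k(G_g)=\sum_x\E[g\mid h_1=x]\,P_x.
	\]
	\par
	Case 1: $t$ has a finite limit.
	Fix $\lambda>1$, and put $u=\lambda t$, $a_0=\psi(u)/\phi(u)$ and $w=u/\phi(u)$.
	By \eqref{Psi},
	\[
	a_0+w\Phi(-u)=1,\quad 1+w/a_0=e^{\Psi(u)}.
	\]
	The centered variables $\xi_k=(h_k-1)/u$ satisfy $|\xi_k|\le2/\sqrt m$ and $s^2\coloneqq m\E\xi_1^2\le\lambda^{-2}$.
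	Define
	\[
	g=a_0+wF(\xi_1+\cdots+\xi_m),\quad F(x)=\Phi\Bigl(\frac{x-u}{\sqrt{1-s^2}}\Bigr).
	\]
	The first four derivatives of $F$ are $O(1)$, where the implied constants in this case depend only on $\lambda$.
	Also, $\E F(x+sZ)=\Phi(x-u)$.
	Put $W=\xi_2+\cdots+\xi_m$, which has variance $s^2-s^2/m$.
	Replacing the $\xi_k$ by normal variables one at a time (Lindeberg's method), we obtain
	\[
	\E F(W)=\Phi(-u)+c,\quad c=O(m^{-1/2}),\quad\E F'(W)=\phi(u)+O(m^{-1/2}).
	\]
	Taylor's theorem now gives
	\[
	\E[g\mid h_1]=a_0+w\bigl(\Phi(-u)+c+\xi_1\phi(u)+O(1/m)\bigr)=h_1+wc+O(w/m).
	\]
	Apply Lemma~\ref{correct} to $H_\rho-\cE_1(G_g)$ with the constant $-wc$, and add the result to $G_g$.
	This yields a lift of $H_\rho$ with spectrum between $a=a_0-Cw/\sqrt m$ and $b=a_0+w+Cw/\sqrt m$, where $C$ depends only on $\lambda$.
	Since $w/a_0$ is bounded, $a>0$ for large $m$, and $b/a=1+(1+o(1))w/a_0$.
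	Hence $\log(b/a)\le(1+o(1))\Psi(\lambda t)$.
	By continuity and \eqref{Psi2}, it suffices to take $\lambda$ close to $1$.
	\par
	Case 2: $t\to\infty$.
	Fix $0<\kappa<1$, and put $h_k'=(1+\kappa)h_k-\kappa$ and $H'=(1+\kappa)H_\rho-\kappa I$.
	Then $|h_k'-1|\le4\sqrt v<1$ for large $m$. Define
	\[
	g=\min\{h_1'\cdots h_m',\,b_0\},\quad\log b_0=(1+\kappa)^4t^2/2.
	\]
	With $\Lambda=h_2'\cdots h_m'$ and $f(x)=\E(x\Lambda-b_0)_+$, we have $\E[g\mid h_1]=h_1'-f(h_1')$.
	Taylor's theorem gives $\E(h_1')^{1+\kappa}\le1+(1+o(1))\kappa(1+\kappa)^3v/2$, uniformly in $\rho$ and $\sigma$.
	Thus, for large $m$, the Lipschitz constant of $f$ on $[0,2]$ is at most
	\[
	\E[\Lambda\,\mathbf{1}_{\{2\Lambda>b_0\}}]\le2b_0^{-\kappa}\,\E\Lambda^{1+\kappa}\le2e^{-\kappa^2t^2/2}.
	\]
	Also $f(0)=0$. By Lemma~\ref{correct} with $c=f(1)$, the matrix $f(H')$ has a lift of norm at most $2e^{-\kappa^2t^2/2}(1+20t)$, which is eventually below $\kappa/2$.
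	Adding it to $G_g$, we get a lift $G'$ of $H'$ with spectrum in $[-\kappa/2,b_0+\kappa/2]$.
	Then $(G'+\kappa I)/(1+\kappa)$ is a lift of $H_\rho$, for which we can take $b/a=3+2b_0/\kappa$.
	By \eqref{Psi2}, it suffices to take $\kappa$ small.
\end{proof}

Since $q-1\le2\sqrt{v(\epsilon)}$, Lemmas~\ref{center}, \ref{small} and \eqref{criterion} imply that
\begin{equation}
	\beta_m(\epsilon)\le(1+o(1))\,\Psi\bigl(\sqrt{mv(\epsilon)}\bigr)
	\label{upper-small}
\end{equation}
whenever $m\to\infty$, $\epsilon\to0$, and $\epsilon\sqrt m$ converges in $[0,\infty]$.
For a tuple with a blanket $\tau$, one can take $\sigma=\tau/\Tr\tau$ and $v=(q-1)^2/4$ instead,
because the spectrum of $H_{\rho_i}$ then lies in an interval of length at most $q-1$.
Hence $\limsup_m\beta_m^\BL(\mu/\sqrt m)\le\Psi(\mu/2)$.
In view of Corollary~\ref{regimes}, tuples with a blanket are strictly cheaper than general ones in this regime.

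For fixed $\epsilon$, the reverse test can increase the relative entropy, so we need lifts that are not functions of $H_\rho$.

\begin{lemma}\label{large}
	For all $Q\ge1$ and $\eta>0$, there exists $m_0$ with the following property.
	If $m\ge m_0$, and if $\rho\le Q\sigma$ are density matrices of full rank in any dimension,
	then $H_\rho$ has a lift $G$ with $-\eta I\le G\le e^{m(D(\rho\|\sigma)+\eta)}I$.
\end{lemma}
\begin{proof}
	Put $D=D(\rho\|\sigma)\le\log Q$ and $V=\rho^{1/2}\sigma^{-1/2}$, so that $V^*V=H_\rho$.
	Fix $0<\kappa\le1$ with $\kappa(5+\log Q)\le\eta/2$, and put $\delta=4^{-1/\kappa}$.
	\par
	First, we approximate $V^{\otimes l}$ for a fixed block length $l$.
	This step is a form of the quantum asymptotic equipartition property \cite{TCR}.
	Put $R=\rho^{\otimes l}$, $S=\sigma^{\otimes l}$, $\lambda=e^{l(D+\kappa)}$ and
	\[
	K=\lambda\int_0^\infty R^{1/2}e^{-xR}\,S^{1/2}e^{-x\lambda S}\,dx,\quad B=V^{\otimes l}-K.
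	\]
	The Cauchy--Schwarz inequality gives $\|K\|\le\sqrt\lambda/2$.
	Let $(r_a,u_a)$ and $(s_b,w_b)$ be the eigenvalues and orthonormal eigenvectors of $R$ and $S$. Then
	\[
	\bra{u_a}KS^{1/2}\ket{w_b}=\frac{\lambda s_b\sqrt{r_a}}{r_a+\lambda s_b}\braket{u_a|w_b},\quad
	\bra{u_a}BS^{1/2}\ket{w_b}=\frac{r_a\sqrt{r_a}}{r_a+\lambda s_b}\braket{u_a|w_b}.
	\]
	In particular, $\|KS^{1/2}\|_2\le1$.
	Under the distribution $r_a|\braket{u_a|w_b}|^2$ of \cite{NS}, the variable $L=\log(r_a/s_b)$ is a sum of $l$ independent copies of a variable $L_1$ with
	\[
	\E L_1=D,\quad\E e^{-L_1}=1,\quad\E e^{L_1}=\Tr\rho^2\sigma^{-1}\le Q.
	\]
	Since $x^2\le e^x+e^{-x}-2$, the variance of $L_1$ is at most $Q$.
	Applying Chebyshev's inequality to the event $L>l(D+\kappa/2)$, we get
	\[
	\|BS^{1/2}\|_2^2=\E(1+\lambda e^{-L})^{-2}\le\frac{4Q}{l\kappa^2}+e^{-l\kappa}.
	\]
	Fix $l\ge1/\kappa$, depending only on $Q$ and $\kappa$, such that the right-hand side is at most $\delta^2$.
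	Note that $\|K\|,\|B\|\le M\coloneqq2(eQ)^{l/2}$.
	\par
	Next, we upgrade this to an approximation of the marginals in operator norm.
	Let $m=\nu l$ with an integer $\nu$.
	Expand $V^{\otimes m}=(K+B)^{\otimes\nu}=\sum_{A\subset[\nu]}T_A$, where $T_A$ has the factor $B$ in the blocks belonging to $A$ and $K$ in the others.
	Put $T=\sum_{|A|\le\kappa\nu}T_A$. Since $\nu\le\kappa m$,
	\begin{equation}
		\|T\|^2\le4^\nu\lambda^\nu M^{2\kappa\nu}\le e^{m(D+\kappa(5+\log Q))}\le e^{m(D+\eta/2)}.
		\label{normT}
	\end{equation}
	For $k\in[m]$ and a unit vector $\xi$, consider the seminorm $|X|=\bra{\xi}\cE_k(X^*X)\ket{\xi}^{1/2}$.
	The number $|T_A|$ is a product over the blocks.
	The block containing the $k$th factor contributes at most $M$.
	Every other block contributes at most $\delta$ if it belongs to $A$, and at most $1$ otherwise.
	Therefore,
	\[
	|V^{\otimes m}-T|\le\sum_{|A|>\kappa\nu}M\delta^{|A|-1}\le M\delta^{-1}2^{-\nu}.
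	\]
	Since $|V^{\otimes m}|^2=\bra{\xi}H_\rho\ket{\xi}\le Q$, it follows that $\|\cE_k(T^*T)-H_\rho\|\le C2^{-\nu}$ for all $k$,
	where $C$ depends only on $Q$ and $\kappa$.
	Average $T^*T$ over the permutations of the $m$ factors, so that this error does not depend on $k$, and remove the error by Lemma~\ref{correct}.
	The correction has norm at most $5C\sqrt m\,2^{-\nu}\le\eta$ for large $m$.
	By \eqref{normT}, we obtain a lift with spectrum in $[-\eta,e^{m(D+\eta/2)}+\eta]$.
	\par
	For general $m$, construct this lift on $l\lceil m/l\rceil$ factors and apply $X\mapsto\Tr\sigma X$ to the surplus factors.
	This preserves the bounds on the spectrum, and the upper bound is at most $e^{m(D+\eta)}$ for large $m$.
\end{proof}

\begin{lemma}\label{upper-fixed}
	For every $\epsilon_0>0$, we have $\beta_m(\epsilon)\le m\chi(\epsilon)+o(m)$ uniformly in $0<\epsilon\le\epsilon_0$.
\end{lemma}
\begin{proof}
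	Let $(\rho_i)_{i=1}^n\in\CQ_n(\epsilon)$ and $Q=e^{\epsilon_0}$.
	Let $\sigma$ be the average of the $\rho_i$ under a prior that maximizes their Holevo information.
	Then every $D(\rho_i\|\sigma)$ is at most this maximum \cite{SW}, and hence at most $\chi(\epsilon)$.
	Also, $Q^{-1}\sigma\le\rho_i\le Q\sigma$.
	Thus $\rho_i''=\rho_i+(\rho_i-\sigma)/Q$ is a density matrix with $\rho_i''\le(Q+1)\sigma$.
	Fix $0<\kappa<1$, and put
	\[
	\theta=\kappa/Q,\quad\rho_i'=(1-\kappa)\rho_i+\kappa\rho_i''=(1+\theta)\rho_i-\theta\sigma.
	\]
	Then $\rho_i'\le(Q+1)\sigma$, and $D(\rho_i'\|\sigma)\le\chi(\epsilon)+\kappa\log(Q+1)$ by convexity.
	Let $G_i'$ be the lift of $H_{\rho_i'}$ given by Lemma~\ref{large} with $\eta=\theta/2$.
	Then $(G_i'+\theta I)/(1+\theta)$ is a lift of $H_{\rho_i}$, and \eqref{criterion} yields
	\[
	e^{\beta_m(\epsilon)}\le2+\frac2\theta\,e^{m(\chi(\epsilon)+\kappa\log(Q+1)+\theta/2)}
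	\]
	for all $m\ge m_0(Q,\kappa)$. Since $\kappa$ is arbitrary, the assertion follows.
\end{proof}

\section{Proof of Theorem~$\ref{many}$: lower bounds}\label{lower}

In this section, assuming Theorem~\ref{reduction}, we finish the proof of Theorem~\ref{many}.

\begin{lemma}\label{holevo}
	For all $\epsilon>0$ and $m\ge2$, $\beta_m(\epsilon)\ge m\chi(\epsilon)$.
\end{lemma}
\begin{proof}
	Let $\epsilon'>\beta_m(\epsilon)$ and $(\rho_x)_{x=1}^n\in\CQ_n(\epsilon)$.
	Take a coupling from Corollary~\ref{cor-reduction}, and consider the state
	$\omega=\avg_\bx\ketbra{\bx}{\bx}\otimes\Omega_\bx$ on systems $X_1\cdots X_mB_1\cdots B_m$.
	It satisfies $\omega\le q'\omega'$, where $\omega'=n^{-m}I\otimes\avg_\by\Omega_\by$.
	Writing $\mathsf{H}$ for the conditional von Neumann entropy and using strong subadditivity, we obtain
	\[
	\epsilon'\ge D(\omega\|\omega')=m\log n-\mathsf{H}(X_1\cdots X_m|B_1\cdots B_m)\ge\sum_{k=1}^m\bigl(\log n-\mathsf{H}(X_k|B_k)\bigr).
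	\]
	The state on $X_kB_k$ is $\avg_x\ketbra{x}{x}\otimes\rho_x$.
	Hence each summand equals $\avg_xD(\rho_x\|\avg_y\rho_y)$.
\end{proof}

Lemma~\ref{holevo} is not sharp when $\epsilon\sqrt m$ is bounded.
For that regime, take pairwise anticommuting Hermitian unitary matrices $\gamma_1,\ldots,\gamma_n$ on some $\mathbb{C}^d$.
They are traceless. Define
\begin{equation}
	\rho_x=\frac{I+\alpha\gamma_x}{d},\quad\alpha=\frac{q-1}{\sqrt{q^2+1}}.
	\label{clifford}
\end{equation}
Since $(q\gamma_y-\gamma_x)^2=(q^2+1)I$ for $x\ne y$, this tuple is CQ $\epsilon$-DP.
It is a close relative of the isoclinic mechanisms of \cite{Y26}.

\begin{lemma}\label{gauss}
	Let $W=(z_1+\cdots+z_m)/\sqrt m$ with independent uniform signs $z_k$.
	Put $t=\alpha\sqrt m$ and $q'=e^{\beta_m(\epsilon)}$. Then
	\[
	t\le(q'-1)\bigl(\E(W-t)_++3q'm^{-1/4}\bigr).
	\]
\end{lemma}
\begin{proof}
	By continuity, it suffices to treat $q'>e^{\beta_m(\epsilon)}$.
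	For each $n$, take a coupling $(\Omega_\bx)$ of \eqref{clifford}.
	For $A\subset[m]$, let $\Gamma_\bx^A$ be the tensor product whose $k$th factor is $\gamma_{x_k}$ if $k\in A$ and $I$ otherwise.
	Since $(\avg_x\gamma_x)^2=I/n$,
	\begin{equation}
		\bigl\|\avg_\bx\Gamma_\bx^A\bigr\|=n^{-|A|/2}.
		\label{avgGamma}
	\end{equation}
	For a real function $f(z)=\sum_A\hat f(A)\prod_{k\in A}z_k$ on $\{\pm1\}^m$, put $f[\bx]=\sum_A\hat f(A)\Gamma_\bx^A$.
	The map $f\mapsto f[\bx]$ is unital, multiplicative and positive.
	Thus $P_n(f)=\avg_\bx\Tr\Omega_\bx f[\bx]$ is the expectation under a probability distribution on $\{\pm1\}^m$, and $P_n(z_k)=\alpha$.
	Let $n\to\infty$ along a subsequence on which $P_n$ converges to some $P$.
	\par
	Denote by $f^A$ the function $f$ with the signs of the variables in $A$ reversed.
	We claim that for all $f\ge0$ and all real $g$,
	\begin{equation}
		\sum_A\hat g(A)^2P(f^A)\le q'\,(\E f)\,P(g^2).
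		\label{key}
	\end{equation}
	Indeed, $T_{\bx,\by}=g[\by]f[\bx]g[\by]$ is positive semi-definite, so
	\[
	\avg_{\bx,\by}\Tr\Omega_\bx T_{\bx,\by}\le q'\avg_{\bx,\by}\Tr\Omega_\by T_{\bx,\by}.
	\]
	By \eqref{avgGamma}, $\avg_\bx T_{\bx,\by}=(\E f)g^2[\by]+o(1)$ in norm, uniformly in $\by$.
	If $x_k\ne y_k$ for all $k$, then $\Gamma_\by^Af[\bx]=f^A[\bx]\Gamma_\by^A$, and hence
	\[
	T_{\bx,\by}=\sum_{A,B}\hat g(A)\hat g(B)f^A[\bx]\,\Gamma_\by^{A\triangle B}.
	\]
	For each $\bx$, this covers all but a fraction $m/n$ of the $\by$, and both sides are bounded independently of $n$.
	By \eqref{avgGamma} again, $\avg_\by T_{\bx,\by}=\sum_A\hat g(A)^2f^A[\bx]+o(1)$, uniformly in $\bx$.
	This proves \eqref{key}.
	\par
	Taking $g=1$ or $f=1$ in \eqref{key}, we see that the density of $P$ with respect to the uniform distribution lies in $[1/q',q']$.
	Now take $f=(W-t)_+$ and $g=\sqrt{(t-W)_+}$.
	Since $P(W)=t$, the numbers $P(f)$ and $P(g^2)$ have a common value $w$.
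	Put $s=\E g^2=t+\E f$. Then $w\ge s/q'$.
	Also $s\ge\E|W|/2\ge1/4$, because $\E|W|\ge(\E W^4)^{-1/2}\ge1/\sqrt3$ by H\"older's inequality.
	Since $\E f^A=\E f$,
	\[
	|P(f^A)-P(f)|\le(q'-1)\E|f^A-f|\le2(q'-1)\sqrt{|A|/m}.
	\]
	Since $(g-g^{\{k\}})^2\le2/\sqrt m$, Parseval's identity gives
	\[
	\sum_A\hat g(A)^2=s,\quad\sum_A|A|\,\hat g(A)^2=\frac14\sum_{k=1}^m\E(g-g^{\{k\}})^2\le\frac{\sqrt m}2.
	\]
	By the Cauchy--Schwarz inequality, \eqref{key} therefore implies
	\[
	sw-(q'-1)\sqrt{2s}\,m^{-1/4}\le q'w\,\E f.
	\]
	Dividing by $w$ and using $\sqrt{2s}/w\le q'\sqrt{2/s}\le3q'$ and $s=t+\E f$, we obtain the assertion.
\end{proof}

\begin{lemma}\label{asymp}
	The following facts hold.
	\begin{enumerate}
		\item The function $\Psi$ satisfies \eqref{Psi2}. If $t_m\sim t_m'$, then $\Psi(t_m)\sim\Psi(t_m')$.
		\item The function $\chi$ is positive and non-decreasing, and $\chi(\epsilon)\sim\epsilon^2/4$ as $\epsilon\to0$.
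		\item As $\epsilon\to\infty$, $\chi(\epsilon)\sim\epsilon$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	Proof of fact~1.
	We have already seen \eqref{Psi2}. For the rest, pass to a subsequence on which $t_m$ converges in $[0,\infty]$, and use continuity or \eqref{Psi2}.
	\par
	Proof of fact~2.
	Monotonicity is clear.
	The Holevo information of \eqref{clifford} is $f(\alpha)-f(\alpha/\sqrt n)$, where
	$f(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)\ge x^2/2$.
	Hence $\chi(\epsilon)\ge\alpha^2/2\sim\epsilon^2/4$.
	Conversely, take any CQ $\epsilon$-DP tuple and the state $\sigma$ of Lemma~\ref{center}.
	The Holevo information is at most $\avg_iD(\rho_i\|\sigma)$.
	For $\rho=\rho_i$, define $P_x$ and $h_1$ as in the proof of Lemma~\ref{small}.
	The channel that prepares $\sigma^{1/2}P_x\sigma^{1/2}/\Tr\sigma P_x$ from $x$
	maps the distributions $(x\Tr\sigma P_x)_x$ and $(\Tr\sigma P_x)_x$ to $\rho$ and $\sigma$.
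	By data processing, Taylor's theorem and $h_1\ge1/q$,
	\[
	D(\rho\|\sigma)\le\E[h_1\log h_1]\le\frac q2\,\E(h_1-1)^2\le\frac{qv(\epsilon)}2\sim\frac{\epsilon^2}4.
	\]
	\par
	Proof of fact~3.
	The inequality $\rho_i\le q\avg_j\rho_j$ gives $\chi(\epsilon)\le\epsilon$.
	For $\epsilon>1$, randomized response on $n=\lceil q/\epsilon\rceil$ letters errs with probability $(n-1)/(q+n-1)\le1/\epsilon$.
	Fano's inequality gives $\chi(\epsilon)\ge(1-1/\epsilon)(\epsilon-\log\epsilon)-\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{many}$]
	The first assertion is Lemma~\ref{holevo}.
	For the second, put $t=\sqrt{2m\chi(\epsilon)}$.
	It suffices to show $\beta_m(\epsilon)\sim\Psi(t)$ along every sequence on which $m\to\infty$ and both $\epsilon$ and $\epsilon\sqrt m$ converge in $[0,\infty]$.
	We use Lemma~\ref{asymp} throughout.
	If $\epsilon\to0$, then $t$, $\sqrt{mv(\epsilon)}$ and $\alpha\sqrt m$ are all asymptotic to $\epsilon\sqrt{m/2}$.
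	\par
	Suppose that $\epsilon\sqrt m\to\infty$.
	Then $t\to\infty$ and $\Psi(t)\sim m\chi(\epsilon)$, so the lower bound is Lemma~\ref{holevo}.
	The upper bound follows from \eqref{upper-small} if $\epsilon\to0$,
	from Lemma~\ref{upper-fixed} if $\epsilon$ has a finite positive limit,
	and from $\beta_m(\epsilon)\le m\epsilon$ if $\epsilon\to\infty$.
	\par
	Suppose that $\epsilon\sqrt m$ has a finite limit.
	The upper bound is \eqref{upper-small}, which also shows that $e^{\beta_m(\epsilon)}$ is bounded.
	By the central limit theorem and $\E W^2=1$, we have $\E(W-\alpha\sqrt m)_+=\psi(t)+o(1)$, and $\psi(t)$ has a positive limit.
	Lemma~\ref{gauss} thus gives $e^{\beta_m(\epsilon)}-1\ge(1-o(1))t/\psi(t)$.
	By \eqref{Psi} and the concavity of the logarithm, $\beta_m(\epsilon)\ge(1-o(1))\Psi(t)$.
\end{proof}

\section{Proof of Theorem~$\ref{reduction}$}\label{proof0}

In this section, we construct the quantum table described in Section~\ref{result}.
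It is known that measurements can be compatible, or almost commute, in small groups without being classical as a whole \cite{KHF,CRSV}.
We need a stronger failure, namely fact~3 of Lemma~\ref{table}.
The construction uses almost commuting clock and shift matrices, as in \cite{Voiculescu},
and joint measurements given by symmetrized products, as in \cite{Heinosaari}.

\begin{lemma}\label{twist}
	Let $|\xi|=1$ and $N=3^s$. If unitary matrices $W_1,\ldots,W_N$ satisfy $W_jW_{j'}=\xi W_{j'}W_j$ for all $j<j'$, then
	\[
	\bigl\|\avg_jW_j\bigr\|\le\Bigl(\frac{25+|1+\xi|}{27}\Bigr)^{s/3}.
	\]
\end{lemma}
\begin{proof}
	The case $s=0$ is trivial. For $s\ge1$, let $A$, $B$ and $C$ be the sums of the first, second and last third of the $W_j$, and put $T=A+B+C$.
	For $j<j'$ we have $W_jW_{j'}^*=\bar\xi W_{j'}^*W_j$ and $W_j^*W_{j'}=\bar\xi W_{j'}W_j^*$.
	Hence $AB^*C=\bar\xi CB^*A$.
	Combining these two of the $27$ terms of $TT^*T$, we get
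	\[
	\|T\|^3=\|TT^*T\|\le(25+|1+\xi|)\max\{\|A\|,\|B\|,\|C\|\}^3.
	\]
	The assertion follows by induction on $s$.
\end{proof}

A POVM is a finite family of positive semi-definite matrices with sum $I$.

\begin{lemma}\label{table}
	Let $n,m,r\ge2$ and $\delta>0$.
	There exist $N\ge r$ and POVMs $(M_j(x))_{x=1}^n$, $j\in[N]$, on some $\mathbb{C}^{d'}$ for which the following facts hold,
	where $M_j(\bx)=M_j(x_1)\otimes\cdots\otimes M_j(x_m)$.
	\begin{enumerate}
		\item For all $j,x,y$, $\Tr M_j(x)=d'/n$ and $\bigl|\Tr M_j(x)M_j(y)/d'-\mathbf{1}_{\{x=y\}}/n\bigr|\le\delta$.
		\item For all $j_1,\ldots,j_r$ and $\bx_1,\ldots,\bx_r\in[n]^m$, $\re\bigl(M_{j_1}(\bx_1)\cdots M_{j_r}(\bx_r)\bigr)\ge0$.
		\item For all $\bx\in[n]^m$, $\|\avg_jM_j(\bx)-n^{-m}I\|\le\delta$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	We choose three integers $K$, $L$ and $N$, in this order.
	Divide the unit circle into $n$ equal arcs.
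	Let $f_x$ be the convolution of the indicator function of the $x$th arc with the Fej\'er kernel of degree $K$.
	The $f_x$ are trigonometric polynomials of degree at most $K$, with sum $1$ and mean $1/n$, and they are bounded below by some $c>0$.
	They converge to the indicator functions in mean square as $K\to\infty$.
	Fix $K$ such that the mean of $f_xf_y$ is within $\delta$ of $\mathbf{1}_{\{x=y\}}/n$ for all $x,y$.
	\par
	Let $L>mK^2$ and $\zeta=e^{2\pi\mathrm{i}/L}$.
	Define the matrices $\mathsf{X}$ and $\mathsf{Z}$ on $\mathbb{C}^L$ by $\mathsf{X}\ket{a}=\ket{a-1}$ and $\mathsf{Z}\ket{a}=\zeta^a\ket{a}$, with $a$ taken modulo $L$.
	Put $d'=L^N$ and
	\[
	V_j=\mathsf{Z}^{\otimes(j-1)}\otimes\mathsf{X}\otimes I^{\otimes(N-j)},\quad M_j(x)=f_x(V_j).
	\]
	Then $V_jV_{j'}=\zeta V_{j'}V_j$ for $j<j'$, and each $(M_j(x))_x$ is a POVM.
	\par
	Proof of fact~1.
	We have $\Tr V_j^a=0$ for $0<|a|\le2K<L$.
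	Thus $\Tr f(V_j)/d'$ is the mean of $f$ for $f=f_x$ and for $f=f_xf_y$.
	\par
	Proof of fact~2.
	The commutator of $V_j^a$ and $V_{j'}^b$ has norm at most $2\pi|ab|/L$.
	Approximate the functions $\sqrt{f_x}$ uniformly by trigonometric polynomials.
	It follows that the commutators of the contractions $A_i=M_{j_i}(\bx_i)^{1/2}$ tend to $0$ in norm as $L\to\infty$,
	uniformly in $N$ and in all indices.
	Hence so does the difference between $A_1^2\cdots A_r^2$ and
	\[
	A_1\cdots A_rA_r\cdots A_1\ge c^{mr}I.
	\]
	Therefore we can fix $L$ such that fact~2 holds for every $N$.
	\par
	Proof of fact~3.
	The matrix $M_j(\bx)-n^{-m}I$ is a linear combination, with coefficients independent of $j$ and $N$, of the matrices
	\[
	W_j=V_j^{a_1}\otimes\cdots\otimes V_j^{a_m}\quad(|a_k|\le K,\ (a_1,\ldots,a_m)\ne0).
	\]
	For each choice of exponents, Lemma~\ref{twist} applies with $\xi=\zeta^{a_1^2+\cdots+a_m^2}$.
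	Since $0<a_1^2+\cdots+a_m^2<L$, we have $\xi\ne1$.
	Thus fact~3 holds if $N$ is a large power of $3$.
\end{proof}

Summing over outcomes, we see that fact~2 also holds with fewer than $r$ factors, and with $M_j(x)$ in place of $M_j(\bx)$.

\begin{proof}[Proof of Theorem~$\ref{reduction}$]
	For $\delta>0$, take the POVMs of Lemma~\ref{table}, and define the density matrices
	\begin{equation}
		\tilde\rho_j=\frac1{d'}\sum_{x=1}^nM_j(x)\otimes\rho_x\quad(j\in[N]).
		\label{hard}
	\end{equation}
	The matrices $J(x,y)=\re(M_j(x)M_{j'}(y))$ are positive semi-definite, so
	\[
	q\tilde\rho_{j'}-\tilde\rho_j=\frac1{d'}\sum_{x,y}J(x,y)\otimes(q\rho_y-\rho_x)\ge0.
	\]
	Hence \eqref{hard} lies in $\CQ_N(\epsilon)$.
	If $\rho_x=\diag(p_x)$ for all $x$, then $(I/d')\otimes\diag(\min_xp_x)$ is a blanket.
	In that case, given $j_1,\ldots,j_r$, put $J(x_1,\ldots,x_r)=\re(M_{j_1}(x_1)\cdots M_{j_r}(x_r))\ge0$. Then
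	\[
	\tilde\rho_{j_i}=\sum_{x_1,\ldots,x_r,y}p_{x_i}(y)\,\frac{J(x_1,\ldots,x_r)}{d'}\otimes\ketbra{y}{y}\quad(i\in[r]).
	\]
	After normalizing the non-zero matrices on the right-hand side, this is the form required in Definition~\ref{DP}.
	So the subtuple lies in $\EC_r(\epsilon)$.
	\par
	It remains to show that \eqref{hard} lies outside $\SH_{N,m}(\epsilon')$ for some $\delta$.
	Suppose otherwise, and for each $\delta$ take $(\omega_j)_{j=1}^N$ as in Definition~\ref{SH}.
	For a Hermitian matrix $A$ on $(\mathbb{C}^{d'})^{\otimes m}$, denote by $\omega_j[A]$ the partial trace of $(A\otimes I)\omega_j$ over $(\mathbb{C}^{d'})^{\otimes m}$.
	Then $\|\omega_j[A]\|\le\|A\|$. If $A\ge0$, then $0\le\omega_j[A]\le q'\omega_{j'}[A]$.
	Define
	\[
	\Omega_\bx=n^m\avg_j\omega_j[M_j(\bx)]\ge0.
	\]
	By fact~2,
	\[
	\omega_j\bigl[\re(M_j(\bx)M_{j'}(\by))\bigr]\le q'\,\omega_{j'}\bigl[\re(M_j(\bx)M_{j'}(\by))\bigr].
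	\]
	Average this over all $j,j'\in[N]$.
	By fact~3, applied to $j'$ on the left and to $j$ on the right,
	\begin{equation}
		n^{-2m}\Omega_\bx-\delta I\le q'(n^{-2m}\Omega_\by+\delta I).
		\label{approx1}
	\end{equation}
	Moreover, $\omega_j^{(k)}=\tilde\rho_j$ yields
	\begin{equation}
		\avg_{\bx:\,x_k=x}\Omega_\bx^{(k)}=\frac n{d'}\avg_j\sum_{y=1}^n\bigl(\Tr M_j(x)M_j(y)\bigr)\rho_y,
		\label{approx2}
	\end{equation}
	which is within $n^2\delta$ of $\rho_x$ by fact~1.
	The matrices $\Omega_\bx$ act on a space that does not depend on $\delta$, and $\avg_\bx\Tr\Omega_\bx=1$.
	Hence they converge along some sequence $\delta\to0$.
	By \eqref{approx1} and \eqref{approx2}, the limit is an $(m,\epsilon')$-coupling of $(\rho_x)_{x=1}^n$, contrary to the assumption.
\end{proof}

\section{Conclusion}

We have studied the hierarchy of sets $\SH_{n,m}(\epsilon)$, which descends from $\CQ_n(\epsilon)$ to $\EC_n(\epsilon)$.
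The worst-case cost of sharing is now known exactly for two analysts, exactly for tuples with a blanket, and asymptotically in general.

We have not found the exact value of $\beta_m(\epsilon)$ for any fixed $m\ge3$.
Also, the rate $\chi(\epsilon)$ is given by the variational formula \eqref{chi}, which we have evaluated only as $\epsilon\to0$ and $\epsilon\to\infty$.

The tuples \eqref{hard} are very long, and we have not tried to shorten them.
Some growth is unavoidable: by Proposition~\ref{free} and \cite[Theorem~1.6]{Y20}, a cost linear in $m$ at fixed $\epsilon$ requires a length exponential in $m$.
It would be interesting to determine the cost when the length or the dimension is fixed.

\section*{Appendix}

We prove Proposition~\ref{free} by the standard measurement on the symmetric subspace (cf.\ \cite{CD,NOP}).

\begin{proof}[Proof of Proposition~$\ref{free}$]
	If $\rho_i=\sum_kp_i(k)\sigma_k$ with $\epsilon$-DP $(p_i)_{i=1}^n$, then $\omega_i=\sum_kp_i(k)\sigma_k^{\otimes m}$ shows that the tuple lies in $\SH_{n,m}(\epsilon)$.
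	\par
	Conversely, let $(\rho_i)_{i=1}^n$ act on $\mathbb{C}^d$ and lie in $\SH_{n,m}(\epsilon)$ for all $m$.
	Let $\mathcal{K}$ be the convex cone of all tuples $(\sum_{v\in\{1,q\}^n}v(i)\tau_v)_{i=1}^n$ with matrices $\tau_v\ge0$ on $\mathbb{C}^d$.
	It is closed, since every $\tau_v$ is dominated by the first member of the tuple.
	A tuple of density matrices in $\mathcal{K}$ lies in $\EC_n(\epsilon)$, with $p_i(v)=v(i)\Tr\tau_v$.
	So it suffices to show that $(\rho_i)_{i=1}^n\in\mathcal{K}$.
	\par
	Take $(\omega_i)_{i=1}^n$ as in Definition~\ref{SH}.
	By averaging, we may assume that each $\omega_i$ commutes with the unitary matrices $U_\pi$ that permute the $m$ factors.
	Then $\Pi=\avg_\pi U_\pi\otimes U_\pi$ is the projection onto the symmetric subspace of $(\mathbb{C}^d\otimes\mathbb{C}^d)^{\otimes m}$.
	Its partial trace $C=\avg_\pi(\Tr U_\pi)U_\pi$ commutes with all $U_\pi$ and all $\omega_i$.
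	It is positive definite, since $\Pi$ dominates the maximally entangled state.
	Hence $\hat\omega_i=(C^{-1}\omega_i\otimes I)\Pi$ is a state on the symmetric subspace with partial trace $\omega_i$, and $\hat\omega_i\le q\hat\omega_j$.
	For a unit vector $u\in\mathbb{C}^d\otimes\mathbb{C}^d$, let $\sigma_u$ be its reduced state on the first factor, and put
	$p_i(u)=(\Tr\Pi)\bra{u^{\otimes m}}\hat\omega_i\ket{u^{\otimes m}}$.
	The uniform average of $\ketbra{u}{u}^{\otimes(m+1)}$ is the normalized symmetric projection on $m+1$ factors, which gives
	\[
	\int p_i(u)\sigma_u\,du=\frac{m\rho_i+dI}{m+d^2}.
	\]
	For each $u$, the vector $(p_i(u))_{i=1}^n$ lies in $[c,qc]^n$ for some $c\ge0$,
	so it is a non-negative combination of vectors in $\{1,q\}^n$.
	Thus the right-hand sides form a tuple in $\mathcal{K}$. Letting $m\to\infty$ completes the proof.
\end{proof}

\end{document}
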